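\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{procedure}{Procedure}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ex}{\mathrm E}
\newcommand{\pr}{\mathrm P}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{A locally maximin randomization test of reversibility for Markov chains, with asymptotic size control that needs no mixing condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rank test of time reversibility, or exchangeability of the serial copula, is proposed for stationary Markov chains. It randomizes a chi-square statistic on $J\times J$ quantile cells, restores a balance constraint after each randomization, and declines to reject when a homogeneity diagnostic fails. Suppose that $J\to\infty$ and $J\le n^\beta$ for some $\beta<1/6$. Then the largest rejection probability over \emph{all} stationary reversible chains converges to the nominal level. No mixing, ergodicity or smoothness is assumed. Near any exchangeable copula with a continuous positive density, the test also attains the maximin local power, against asymmetry at resolution $J$, of a test that knows the margin and the null copula. Two finite sample results are added. Sign statistics of reversible chains are dominated in convex order by simple random walk, so sign tests have size at most $e$ times their nominal level. A test with exactly constant size has power at most twice its level against every absolutely continuous copula.
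\end{abstract}

\section{Introduction}

This paper concerns the hypothesis that a stationary Markov chain $(X_t)$ is time reversible, to be tested from a single trajectory $X_0,\dots,X_n$. When the margin is continuous, the law of the chain is determined by that margin and by the copula $C$ of $(X_{t-1},X_t)$. Reversibility is then the exchangeability condition
\begin{equation}
C=C^\top,\qquad\text{where } C^\top(u,v)=C(v,u).
\end{equation}

Reversibility is built into many time series models. Examples are the Gaussian first order autoregression and every copula-based Markov model (Chen and Fan, 2006) with an elliptical or Archimedean copula. Its failure is a way of formalizing business cycle asymmetry (Ramsey and Rothman, 1996). The series to which such questions are put are often persistent, and their mixing rate is never known.

Tests of reversibility have been proposed by Ramsey and Rothman (1996), Chen, Chou and Kuan (2000), Beare and Seo (2014), Goto et al.\ (2022) and Betken, Micali and Ruiz Mar\'in (2026), among others. Their critical values are justified by limit theorems under weak dependence. Besag and Mondal (2013) give exact conditional tests for chains with finitely many states, but grouping a real valued chain into cells generally destroys the Markov property. Bhandari (2026) randomizes by reversing blocks of time, which is exact when dependence does not cross block boundaries.

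Our starting point is the feasible randomization test of Beare and Seo (2020) for independent pairs. They swap the coordinates of randomly chosen rank pairs and then rank again, so that the randomized sample obeys the same marginal constraints as the observed one. We apply their swaps to the overlapping pairs $(X_{t-1},X_t)$. The constraint to be restored is now that a path leaves each set as often as it enters it. The swaps are not even approximately a symmetry of the law of the data, since a list of swapped pairs is no longer a path. Nevertheless we prove the following for a chi-square statistic with a slowly growing number of cells, combined with a rank based diagnostic.
\begin{enumerate}
\item The size of the test, taken over all stationary reversible chains and all functions of such chains, converges to the nominal level (Theorem \ref{size}).
\item This uniformity costs no maximin local power at copulas with a continuous positive density. The comparison is with tests that need to be valid for one known chain only (Theorem \ref{power}).
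\end{enumerate}
For a single sign statistic we obtain a sharp finite sample comparison with the randomization distribution, in convex order (Theorem \ref{convex}). We also show that a useful test cannot have exactly constant size (Theorem \ref{nosimilar}).

That reversibility can substitute for mixing is known in probability theory. Varopoulos (1985) and Carne (1985) derived Gaussian upper bounds from it. Lyons and Zheng (1988) wrote an antisymmetric additive functional as the average of a forward and a backward martingale; see Naor et al.\ (2006) for discrete time. These tools bound moments and moment generating functions, and so lead to conservative tests. They do not deliver the correct quantile, because the average of two dependent standard normal variables can exceed a given threshold more often than either one does (compare Meng, 1994). Our main step, Lemma \ref{key}, removes this loss for quadratic statistics of growing dimension. On the event of rejection, the centered statistic is shown to be a \emph{single} asymptotically normal martingale minus a nonnegative term, up to a negligible error. We must also deal with cells that depend on the whole sample, and are therefore predictable in neither direction of time.

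Section 2 defines the statistics and Section 3 the randomization procedure. Sections 4 and 5 state the asymptotic and finite sample results. Section 6 describes what is left open. All proofs are in Appendix A.

\section{Test statistics}

\subsection{Basic setup}

Let $\mathcal P_0$ be the set of laws of real valued processes $X_t=\chi(Z_t)$, where $(Z_t)$ is a stationary reversible Markov chain on a standard Borel space and $\chi$ is measurable. This is our null hypothesis. It contains every stationary reversible chain on the real line, including periodic and nonergodic ones.

Write $e_t=(X_{t-1},X_t)$. A \emph{window} is a set of consecutive times, and a \emph{rectangle} is a product of two intervals. For a window $I$ and $B\subset\mathbf R^2$, let $N_I(B)=\sum_{t\in I}\one(e_t\in B)$, and let $N=N_{[1,n]}$. Let $F_n$ be the empirical cdf of $X_1,\dots,X_n$. We write $\Phi$ for the standard normal cdf and $z_\alpha=\Phi^{-1}(1-\alpha)$.

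Throughout, $J=J_n$ is a sequence of integers satisfying
\begin{equation}\label{rate}
J\to\infty\quad\text{and}\quad J\le n^\beta\ \text{ for some }\beta<1/6.
\end{equation}
We set
\[
d=\frac{J(J-1)}2,\qquad \nu=\frac n{J^2\log n},\qquad \ell=\Big\lceil\frac n{\log n}\Big\rceil,\qquad \T=\{\ell+1,\dots,n-\ell\},
\]
and $m=|\T|$. If $n$ is so small that $\T$ is empty or $J<3$, the test does not reject.

\subsection{Chi-square statistic}

Give $x\in\mathbf R$ the label $\max\{1,\lceil JF_n(x)\rceil\}$. Let $B_{ij}$ be the rectangle of points with labels $(i,j)$. For $i<j$ put
\[
n_{ij}=N_\T(B_{ij}\cup B_{ji}),\qquad w_{ij}=(n_{ij}+\nu)^{-1/2},\qquad f_{ij}=w_{ij}(\one_{B_{ij}}-\one_{B_{ji}}).
\]
The function $f=(f_{ij})_{i<j}$ maps $\mathbf R^2$ to $\mathbf R^d$. It is antisymmetric, has at most one nonzero coordinate at each point, and satisfies $\|f\|\le\nu^{-1/2}$. Our statistic is
\begin{equation}
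W_n=\|Y\|^2=\sum_{i<j}\frac{(N_\T(B_{ij})-N_\T(B_{ji}))^2}{n_{ij}+\nu},\qquad Y=\sum_{t\in\T}f(e_t).
\end{equation}
This is the symmetry statistic of Bowker (1948), computed from transitions between quantile cells. We have added a small constant to the denominators and trimmed a vanishing fraction of the sample at each end.

Call $y\in\mathbf R^d$ \emph{balanced} if the antisymmetric matrix with entries $y_{ij}/w_{ij}$ above the diagonal has zero row sums. The balanced vectors form a subspace of codimension $J-1$. Let $\Pi$ be the orthogonal projection onto it. One extra transition turns the observed path into a closed loop, so
\begin{equation}\label{loop}
\|Y-\Pi Y\|\le\nu^{-1/2}.
\end{equation}
Finally, let $\Sigma$ be the diagonal matrix with entries $n_{ij}/(n_{ij}+\nu)$, and let $s_n=(2\tr\Sigma^2)^{1/2}$.

\subsection{Sign statistics}\label{signs}

Fix $k\ge1$ and a measurable score $a:\mathbf R^{k+1}\to[-1,1]$ that changes sign when the order of its arguments is reversed. Let $p=\lfloor n/k\rfloor$. Given the data, draw independent signs $\sigma_1,\dots,\sigma_p\in\{-1,1\}$, where $\sigma_j$ has mean $a(X_{(j-1)k},\dots,X_{jk})$. The sign statistic is $S=\sum_j\sigma_j$. For example, $k=1$ and $a(x,y)=\operatorname{sign}(y-x)$ give the number of rises minus the number of falls, with ties settled by a coin. Larger $k$ allows any set of ordinal patterns to be compared with their reversals.

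\section{Feasible randomization procedure}

If the $e_t$ were independent draws from an exchangeable law, their joint distribution would be unchanged by swapping the coordinates of any subset of them. An exact test would follow as in Romano (1990). We use these swaps for dependent pairs, with two modifications. The first is a diagnostic.

\begin{definition}\label{diag}
Let $\Omega_n$ be the event that $X_0,\dots,X_n$ are distinct, that at least half of the $d$ counts $n_{ij}$ are at least $\nu$, and that
\begin{equation}\label{cusum}
\big|N_{[1,t]}(B)-(t/n)N(B)\big|\le(\log n)^2N(B)^{1/2}
\end{equation}
for all $t\le n$ and all rectangles $B$.
\end{definition}

Condition \eqref{cusum} asks that visits to each rectangle be spread evenly over time. It is checked on the sample and is not an assumption about the chain. The second modification is the projection in Step 3 below.

\begin{procedure}[Feasible randomization test of reversibility]\label{proc}\leavevmode
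\begin{enumerate}
\item If $\Omega_n$ fails, stop without rejecting.
\item For $\tau\in\{0,1\}^\T$, swap the coordinates of the pairs with $\tau_t=1$, keeping $f$ fixed. This turns $Y$ into $Y^\tau=\sum_{t\in\T}(-1)^{\tau_t}f(e_t)$.
\item Restore balance by setting $W_n^\tau=\|\Pi Y^\tau\|^2$.
\item Let $q_n(\alpha)$ be the $(1-\alpha)$-quantile of $W_n^\tau$ when $\tau$ is uniformly distributed. Reject if $W_n>q_n(\alpha)$.
\end{enumerate}
\end{procedure}

The procedure depends on the data only through their ranks. The coordinates of $Y^\tau$ are independent centered and rescaled binomial variables, and Step 3 is a least squares fit, so $q_n(\alpha)$ is easily simulated. Note that $\sqrt d/2\le s_n\le\sqrt{2d}$ on $\Omega_n$.

\begin{lemma}\label{quantile}
For $\alpha\in(0,1)$ we have $q_n(\alpha)=\tr(\Pi\Sigma)+z_\alpha s_n+o(J)$, uniformly over samples in $\Omega_n$.
\end{lemma}

Step 3 plays the part of the second ranking in Beare and Seo (2020), and it matters to first order. For iid data, omitting it raises the critical value by about $J$, which is one standard deviation. A nominal 5\% test would then have limiting rejection rate $\Phi(-1-z_{0.05})\approx0.004$.

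\section{Asymptotic properties}

\subsection{An expansion in forward and backward martingales}

In this subsection $X_t=\chi(Z_t)$, where $(Z_t)$ is any stationary Markov chain on a standard Borel space. It need not be reversible, and both the chain and $\chi$ may change with $n$. Using the transition kernel and its time reversal, define the random measures
\[
\Lambda_I(B)=\sum_{t\in I}\pr(e_t\in B\mid Z_{t-1}),\qquad \Lambda_I^*(B)=\sum_{t\in I}\pr(e_t\in B\mid Z_t).
\]
Integrate the realized function $f$ against them to obtain
\[
g_t=\int f\,\mathrm d\Lambda_{\{t\}},\quad g_t^*=\int f\,\mathrm d\Lambda^*_{\{t\}},\quad M_I=\sum_{t\in I}(f(e_t)-g_t),\quad M_I^*=\sum_{t\in I}(f(e_t)-g_t^*).
\]
If $f$ were nonrandom, $M$ would be a martingale in forward time and $M^*$ a martingale in backward time. Put
\[
\bar Y_I=\tfrac12(M_I+M_I^*),\qquad A_I=\tfrac12(M_I^*-M_I),
\]
and omit the subscript when $I=\T$. For a reversible chain the two kernels coincide, so antisymmetry of $f$ gives $g_t^*=-g_{t+1}$. The sum $Y-\bar Y=\frac12\sum_{t\in\T}(g_t+g_t^*)$ then telescopes:
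\begin{equation}\label{LZ}
\|Y-\bar Y\|\le\nu^{-1/2}\quad\text{under }\mathcal P_0.
\end{equation}
This is the decomposition of Lyons and Zheng (1988). The next lemma describes $\bar Y$ in terms of the nonnegative quantity
\[
\Delta=\|\Pi A\|^2+\tfrac12\sum_{t\in\T}\big(\|\Pi g_t\|^2+\|\Pi g_t^*\|^2\big).
\]
We say that a remainder is $O_P(J)$ or $o_P(J)$ \emph{on} $E_n$ if this is true after multiplying it by the indicator of $E_n$.

\begin{lemma}\label{key}
Assume \eqref{rate}, and consider any sequence of processes as above.
\begin{enumerate}
\item[(i)] On $\Omega_n$ we have $\|\Pi\bar Y\|^2=\tr(\Pi\Sigma)-\Delta+O_P(J)$.
\item[(ii)] Suppose that $\Delta=O_P(J)$ on events $E_n\subset\Omega_n$. Then, on an extension of the probability space, there are random variables $\zeta_n\rightsquigarrow N(0,1)$ such that
\[
\|\Pi\bar Y\|^2=\tr(\Pi\Sigma)+s_n\zeta_n-\Delta+o_P(J)\quad\text{on }E_n.
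\]
\end{enumerate}
\end{lemma}

The unknown dependence enters through $\Delta$, and it can only lower the statistic.

\subsection{Asymptotic properties: size}

\begin{thm}\label{size}
Assume \eqref{rate} and let $\alpha\in(0,1)$. Then
\[
\lim_{n\to\infty}\ \sup_{\pr\in\mathcal P_0}\pr(\text{Procedure \ref{proc} rejects})=\alpha.
\]
Moreover, there are nonrandom $\alpha_n\to\alpha$ such that the procedure with nominal level $\alpha_n$ rejects with probability at most $\alpha$, for every $n$ and every $\pr\in\mathcal P_0$.
\end{thm}

Here $\alpha_n=0$ means that the test never rejects. The proof shows that the $\alpha_n$ exist but does not compute them.

The Markov property cannot simply be dropped from the null. A fair mixture of any stationary process and its time reversal is stationary and reversible. A test of level $\alpha$ for all such mixtures has power at most $2\alpha$ against every stationary process.

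\subsection{Asymptotic properties: power}

Let $C_0$ be an exchangeable copula whose density $c_0$ is continuous and strictly positive on $[0,1]^2$.

\begin{definition}
A sequence of copulas $C^{(n)}$ with densities $c^{(n)}$ is \emph{local to $C_0$ with strength} $\mu\in[0,\infty)$ if $\sup|c^{(n)}-c_0|\le n^{-1/6}$ for large $n$ and
\[
\frac nJ\sum_{i<j}\frac{(p_{ij}-p_{ji})^2}{p_{ij}+p_{ji}}\to\mu,
\]
where $p_{ij}$ is the mass that $C^{(n)}$ gives to $(\frac{i-1}J,\frac iJ]\times(\frac{j-1}J,\frac jJ]$.
\end{definition}

\begin{thm}\label{power}
Assume \eqref{rate}, let $\alpha\in(0,1)$, and let the data be a stationary Markov chain with continuous margin $F$.
\begin{enumerate}
\item[(i)] Along every sequence local to $C_0$ with strength $\mu$, the rejection probability of Procedure \ref{proc} tends to $\Phi(\mu-z_\alpha)$.
\item[(ii)] Consider any tests, possibly depending on $F$ and $C_0$, whose rejection probability under the single chain $(F,C_0)$ has upper limit at most $\alpha$. For each $\mu$ there is a sequence local to $C_0$ with strength $\mu$ along which their power has upper limit at most $\Phi(\mu-z_\alpha)$.
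\item[(iii)] Under any fixed nonexchangeable copula whose density is bounded and bounded away from zero, Procedure \ref{proc} rejects with probability tending to one.
\end{enumerate}
Parts (i) and (iii) also hold for the nominal levels $\alpha_n$ of Theorem \ref{size}.
\end{thm}

Thus one rank test has level $\alpha$ for every reversible chain at every sample size, and attains the maximin bound at every $C_0$. For independent data, the maximin property of chi-square tests with many cells is classical; see Ermakov (1998) and Ingster and Suslina (2003). The proof of (ii) adapts the usual mixture argument to Markov chains.

\section{Finite sample properties}

\subsection{Sign tests}

Lemma \ref{key} relies on the dimension being large. For a single sign statistic a different argument gives a comparison with no error term. Let $S^\tau$ be the sum of $p$ independent fair signs. Its law is the randomization distribution of the statistic $S$ in Section \ref{signs}.

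\begin{thm}\label{convex}
For every $n$, every $\pr\in\mathcal P_0$ and every convex $\phi:\mathbf R\to\mathbf R$,
\[
\ex\,\phi(S)\le\ex\,\phi(S^\tau).
\]
Consequently $\pr(S\ge x)\le e\,\pr(S^\tau\ge x)$ for every $x$ in the support of $S^\tau$. The ordinary sign test with nominal level $\alpha$ therefore has size at most $e\alpha$ over $\mathcal P_0$.
\end{thm}

The first inequality is an equality for the steps of simple random walk on a cycle. Its extreme case $\pr(S=p)\le2^{-p}$ can be obtained from the power inequality of Berger (1965) for the numerical radius. For iid observations that case is the theorem of Sah, Sawhney and Zhao (2020) on paths in tournaments. Le\'on and Perron (2004) prove a convex order bound for sums of functions of the state, in which the extremal chain depends on the spectral gap. No such quantity appears here.

\subsection{Tests with exactly constant size}

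A randomization test based on a true invariance rejects with probability exactly $\alpha$ throughout the null. The next result shows that this is too much to ask, even when the margin is known. Write $\ex_C$ for expectation under the stationary chain with uniform margin and copula $C$.

\begin{thm}\label{nosimilar}
Let $\varphi:[0,1]^{n+1}\to[0,1]$ be measurable, with $\ex_C\varphi=\alpha$ for every exchangeable absolutely continuous copula $C$. Then
\[
\ex_C\varphi+\ex_{C^\top}\varphi=2\alpha
\]
for every absolutely continuous copula $C$. In particular, $\ex_C\varphi\le2\alpha$.
\end{thm}

\section{Final remarks}

For a chi-square statistic with a growing number of cells, protection against every form of reversible Markov dependence can be had without giving up maximin local power. Exactly constant size, by contrast, cannot be had together with consistency.

Several limitations should be noted. The bound $\beta<1/6$ comes from our treatment of the estimated quantiles and is unlikely to be sharp. We give no rate in Theorem \ref{size} and report no simulations. A very persistent series may fail the diagnostic, in which case the test cannot reject. The local alternatives we detect are of size $(J/n)^{1/2}$, not $n^{-1/2}$. Finally, Lemma \ref{key} does not cover statistics dominated by a few directions, such as the Cram\'er--von Mises and Kolmogorov--Smirnov statistics used by Beare and Seo (2020). The simplest form of that problem is whether the factor $e$ in Theorem \ref{convex} can be replaced by one for $x>0$. We do not know the answer.

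\appendix

\section{Proofs and supplementary lemmas}

We write $x\lesssim y$ if $x\le(\log n)^\kappa y$ for all large $n$ and some constant $\kappa$. The Frobenius norm is $\|\cdot\|_F$. Put $\rho=\sqrt n/\nu$. By \eqref{rate}, $J\rho=J^3n^{-1/2}\log n$ tends to zero at a polynomial rate.

\begin{proof}[Proof of Lemma \ref{quantile}]
Given the data, the $Y^\tau_{ij}$ are independent and centered, with variances $\Sigma_{ij}=n_{ij}w_{ij}^2\le1$ and uniformly bounded moments of each order. Their squares have variances $2n_{ij}(n_{ij}-1)w_{ij}^4=2\Sigma_{ij}^2+O(1/\nu)$. Since $s_n\ge\sqrt d/2$, the Berry--Esseen theorem shows that $(\|Y^\tau\|^2-\tr\Sigma)/s_n$ is asymptotically standard normal, uniformly on $\Omega_n$. The projection $\mathrm{Id}-\Pi$ has rank $J-1$, so $\|Y^\tau-\Pi Y^\tau\|^2$ has variance $O(J)$. Its mean is $\tr\Sigma-\tr(\Pi\Sigma)$. Subtracting proves the lemma.
\end{proof}

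The next two lemmas apply to any sequence of processes as in Section 4.1.

\begin{lemma}\label{rect}
Outside an event of probability $O(1/n)$, the following holds on $\Omega_n$ for all rectangles $B$ and all windows $I\subset\T$:
\begin{equation}\label{rectbound}
|N_I(B)-\Lambda_I(B)|+|N_I(B)-\Lambda_I^*(B)|\lesssim(1+N(B))^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The values $X_1,\dots,X_\ell$ cut the line into at most $2\ell+1$ pieces, namely these points and the open gaps left by them. Call $B$ a grid rectangle if its sides are unions of consecutive pieces. For large $n$ there are at most $n^4$ grid rectangles, and they are known at time $\ell$.

For such a $B$ and $0<s\le1/2$, the variable $(1\pm s)^{N_I(B)}\exp(\mp s\Lambda_I(B))$ is the final value of a supermartingale started at one. Also $\log(1\pm s)\ge\pm s-s^2$. Apply Markov's inequality and a union bound over $B$, $I$ and $s\in\{2^{-1},\dots,2^{-n}\}$. Outside an event of probability $2/n$ we obtain
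\[
|N_I(B)-\Lambda_I(B)|\le sN_I(B)+8s^{-1}\log n
\]
for all of these choices. Taking $s$ of order $(1+N(B))^{-1/2}$ bounds the first term in \eqref{rectbound} for grid rectangles.

A gap $G$ has $N_{[1,\ell]}(\mathbf R\times G)=0$. Hence \eqref{cusum} gives $N(\mathbf R\times G)\le(\log n)^6$, and $N(G\times\mathbf R)$ is larger by at most one. Any rectangle lies between grid rectangles $B^-\subset B^+$, the first possibly empty, whose difference is covered by four such strips. Thus $N(B^+\setminus B^-)\lesssim1$, and the bound extends to all rectangles by monotonicity of $N_I$ and $\Lambda_I$. For $\Lambda^*$, use the last $\ell$ observations and run time backward.
\end{proof}

A \emph{design} is a cdf $F^\circ$ together with numbers $n_{ij}^\circ\ge0$, $i<j$. Using these in place of $F_n$ and $n_{ij}$ defines $B_{ij}^\circ$, $f^\circ$, $\Pi^\circ$, $\Sigma^\circ$, $M_I^\circ$ and so on. A design is \emph{close} if
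\[
\sup|F^\circ-F_n|\lesssim n^{-1/2}\quad\text{and}\quad\max_{i<j}|n_{ij}^\circ-n_{ij}|\lesssim n^{1/2}.
\]
The original design is trivially close. In the \emph{left design}, $F^L$ is the empirical cdf of $X_1,\dots,X_\ell$ and $n_{ij}^L=(m/\ell)N_{[1,\ell]}(B_{ij}^L\cup B_{ji}^L)$. The \emph{right design}, marked $R$, is built in the same way from the window $[n-\ell+1,n]$. Over $\T$, the left design is predictable in forward time and the right design in backward time.

\begin{lemma}\label{design}
On $\Omega_n$ the left and right designs are close. If \eqref{rectbound} also holds, then for any close design, uniformly in windows $I\subset\T$:
\begin{enumerate}
\item[(a)] The quantities $\|M_I^\circ-M_I\|$, $\|M_I^{*\circ}-M_I^*\|$, $\sum_{t\in I}\|g_t^\circ-g_t\|^2$ and $\sum_{t\in I}\|g_t^{*\circ}-g_t^*\|^2$ are $o(1)$.
\item[(b)] The integrals of $f^\circ f^{\circ\top}$ against $N_I$, $\Lambda_I$ and $\Lambda_I^*$ are diagonal, and each equals $(|I|/m)\Sigma+o(1/J)$ in operator norm.
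\item[(c)] The matrices $\Pi^\circ-\Pi$ and $\Sigma^\circ-\Sigma$ are $o(1/J)$ in operator norm.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\sup|F^\circ-F_n|\lesssim n^{-1/2}$. By \eqref{cusum}, this is true of $F^L$ and $F^R$. An observation can have label $i$ under just one of $F^\circ$ and $F_n$ only if its normalized rank is within $\sup|F^\circ-F_n|$ of $(i-1)/J$ or $i/J$. There are no ties, so
\begin{equation}\label{symdiff}
\max_{i,j}N(B_{ij}^\circ\triangle B_{ij})\lesssim\sqrt n,\qquad\sum_{i,j}N(B_{ij}^\circ\triangle B_{ij})\lesssim J\sqrt n.
\end{equation}
Combining this with \eqref{cusum}, we find for every window $I\subset[1,n]$ that
\begin{equation}\label{counts}
\big|N_I(B_{ij}^\circ\cup B_{ji}^\circ)-(|I|/m)n_{ij}\big|\lesssim\sqrt n.
\end{equation}
Taking $I$ to be the first or last $\ell$ times shows that the left and right designs are close.

For a close design, $|w_{ij}^\circ/w_{ij}-1|\lesssim\rho$. Part (b) follows from this, \eqref{counts} and \eqref{rectbound}, and the claim about $\Sigma^\circ$ is immediate. The balanced subspace of the design is the image of the original one under the diagonal map with entries $w_{ij}^\circ/w_{ij}$. Hence $\|\Pi^\circ-\Pi\|\lesssim\rho$, which completes (c).

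The set difference of two rectangles is a disjoint union of at most four rectangles. So \eqref{rectbound} gives
\[
\|M_I^\circ-M_I\|^2\lesssim\frac1\nu\sum_{i,j}\big(1+N(B_{ij}^\circ\triangle B_{ij})\big)+\rho^2\sum_{i<j}w_{ij}^2\big(1+N(B_{ij}\cup B_{ji})\big).
\]
By \eqref{symdiff} and \eqref{counts}, the right side is $\lesssim J\rho+(J\rho)^2$, so the left side is $o(1)$. Jensen's inequality gives $\sum_{t\in I}\|g_t^\circ-g_t\|^2\le\int\|f^\circ-f\|^2\mathrm d\Lambda_I$. This integral obeys the same bound, because $\Lambda_I(B)\lesssim1+N(B)$ for rectangles. The starred quantities are treated identically.
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
Orders in probability are understood on $\Omega_n$ in Steps 1 and 2, and on $E_n$ in Steps 3 and 4. Fix $K\ge2$. Split $\T$ into consecutive windows $I_1,\dots,I_K$, called blocks, whose lengths differ by at most one. The subscript $k$ stands for $I_k$, and the subscripts $<k$ and $\le k$ stand for the corresponding unions. Write $\langle x,y\rangle=x^\top\Pi y$ and $|x|=\|\Pi x\|$. Let $G_I$ be the matrix with columns $g_t$, $t\in I$.

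\medskip\noindent\emph{Step 1: martingale bounds.}
The vectors $D_t=f^L(e_t)-g_t^L$, $t\in\T$, are martingale differences for the filtration of $(Z_t)$. They satisfy $\|D_t\|\le2\nu^{-1/2}$. Their conditional covariance is $V_t-g_t^Lg_t^{L\top}$, where $V_t=\int f^Lf^{L\top}\mathrm d\Lambda_{\{t\}}$ is diagonal.

Replace $D_t$ by zero from the first time at which some entry of the running sum of the $V_t$ within the current block exceeds $2/K$. This time is predictable. By Lemma \ref{design}(b), the probability that it is reached on $\Omega_n$ tends to zero. Expectations below refer to the stopped differences. Make the same construction in backward time with the right design.

Let $I$ be a union of $r$ consecutive blocks. Let $U$ be a matrix determined by $(Z_s)_{s<\min I}$, and $U^*$ a matrix determined by $(Z_s)_{s\ge\max I}$. The conditional mean of $\|U^\top\sum_{t\in I}D_t\|^2$ is at most $2\|U\|_F^2$, and similarly in backward time. Hence
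\begin{equation}\label{linear}
\|U^\top M_I^L\|=O_P(\|U\|_F),\qquad\|U^{*\top}M_I^{*R}\|=O_P(\|U^*\|_F).
\end{equation}

Take identity matrices here and apply Lemma \ref{design}. The vectors $M_I$, $M_I^*$, $\bar Y_I$ and $A_I$ have norm $O_P(J)$, and change by $o_P(1)$ when we switch among the original, left and right designs. So \emph{a switch of design changes the inner product $\langle\cdot,\cdot\rangle$ of any two of them by $o_P(J)$}. Also $G_IG_I^\top\preceq\int ff^\top\mathrm d\Lambda_I$. Thus $G_I$ has operator norm $O_P(1)$ and Frobenius norm $O_P(J)$, and a switch changes it by $o_P(1)$ in Frobenius norm.

Next let $H$ be $\Pi$ or $\Pi\Sigma\Pi$, let $H^L$ be its left version, and let $S_t$ be the partial sums of the $D_t$ within $I$. Then
\[
S_{\max I}^\top H^LS_{\max I}=\sum_{t\in I}D_t^\top H^LD_t+2\xi_I,\qquad\xi_I=\sum_{t\in I}S_{t-1}^\top H^LD_t.
\]
Since the $V_t$ are diagonal, Doob's inequality applied to each coordinate gives
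\[
\ex\xi_I^2\le\frac{2r}K\sum_{i<j}\ex\max_{t\in I}(H^LS_t)_{ij}^2\le\frac{8r}K\,\ex\|H^LS_{\max I}\|^2\le\frac{16r^2d}{K^2}.
\]
Before the stopping time,
\[
D_t^\top H^LD_t=f^L(e_t)^\top H^Lf^L(e_t)-g_t^{L\top}H^Lg_t^L-2g_t^{L\top}H^LD_t.
\]
The last terms sum to a martingale with variance at most $8d/\nu\to0$. Using Lemma \ref{design} we conclude that
\begin{equation}\label{quadratic}
M_I^\top HM_I=\frac rK\tr(H\Sigma)-\sum_{t\in I}g_t^\top Hg_t+2\xi_I+o_P(J).
\end{equation}
The same holds for $M_I^*$, with $g_t^*$ and a backward martingale $\xi_I^*$.

\medskip\noindent\emph{Step 2: the expansion.}
We have $\bar Y_k=M_k+A_k=M_k^*-A_k$. Therefore
\begin{align*}
|\bar Y_k|^2&=\tfrac12|M_k|^2+\tfrac12|M_k^*|^2-|A_k|^2,\\
\langle\bar Y_j,\bar Y_k\rangle&=\langle\bar Y_j,M_k\rangle+\langle M_j^*,A_k\rangle-\langle A_j,A_k\rangle.
\end{align*}
Use the second identity for $j<k$, sum, and insert \eqref{quadratic} with $H=\Pi$. The terms involving only the $A_k$ combine to $-|A|^2$, and we obtain
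\begin{equation}\label{expansion}
|\bar Y|^2=\tr(\Pi\Sigma)-\Delta+2\sum_k\langle\bar Y_{<k},M_k\rangle+2\sum_k\langle M_{<k}^*,A_k\rangle+\xi+o_P(J).
\end{equation}
Here $\xi=\sum_k(\xi_k+\xi_k^*)$. The $\xi_k$ are mutually orthogonal, as are the $\xi_k^*$, so $\ex\xi^2\le64d/K$.

Switch to the left design in the first sum in \eqref{expansion}, and to the right design in the second. Then \eqref{linear} shows that the first sum is $O_P(J)$ and that
\begin{equation}\label{backterm}
\langle M_{<k}^*,A_k\rangle=O_P(|A_k|)+o_P(J).
\end{equation}
This proves (i).

\medskip\noindent\emph{Step 3: the backward term is negligible on $E_n$.}
On $E_n$ the quantities $|A|^2$, $\sum|g_t|^2$ and $\sum|g_t^*|^2$ are $O_P(J)$. So \eqref{quadratic} gives $|M_k^*|^2-|M_k|^2=O_P(J)$. Since $M_k^*=M_k+2A_k$, this says that
\[
|A_k|^2=-\langle M_k,A_k\rangle+O_P(J).
\]
By \eqref{linear} with the left design, $\langle M_k,A_{<k}\rangle=O_P(J)$. Consequently
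\[
|A_k|^2=-\langle M_k,A_{\le k}\rangle+O_P(J)\le O_P(J)\,\big(|A_{\le k}|+1\big).
\]
If $|A_{\le k}|=o_P(J)$, it follows that $|A_k|=o_P(J)$, and hence that $|A_{<k}|=o_P(J)$. The premise holds for $k=K$. By downward induction, $|A_k|=o_P(J)$ for every $k$. By \eqref{backterm}, the second sum in \eqref{expansion} is $o_P(J)$.

\medskip\noindent\emph{Step 4: the forward term is normal.}
Put $u_k=\Pi^L\bar Y_{<k}^L$. Up to $o_P(J)$, the first sum in \eqref{expansion} is the martingale $\sum_k\sum_{t\in I_k}u_k^\top D_t$. Its conditional variances add up to
\begin{equation}\label{variance}
\sum_k\big(K^{-1}u_k^\top\Sigma u_k-\|G_k^\top u_k\|^2\big)+o_P(J^2).
\end{equation}
By Step 3, $u_k$ is within $o_P(J)$ of both $\Pi M_{<k}$ and $\Pi M_{<k}^*$. Use the first approximation and \eqref{quadratic} with $H=\Pi\Sigma\Pi\preceq\Pi$. As $\mathrm{Id}-\Pi$ has rank $J-1$, this gives
\[
u_k^\top\Sigma u_k=\frac{k-1}K\tr\Sigma^2+o_P(J^2).
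\]
Use the second approximation and the backward bound in \eqref{linear} with $U^*=\Pi^RG_k^R$. As $\|\Pi G_k\|_F^2\le2\Delta=O_P(J)$, this gives $\|G_k^\top u_k\|=o_P(J)$. Hence \eqref{variance} equals $\frac14(1-1/K)s_n^2+o_P(J^2)$.

Divide the martingale by $\frac12(1-1/K)^{1/2}\max\{s_n^L,\sqrt d/4\}$, which is known at time $\ell$. On $E_n$ the result has total conditional variance $1+o_P(1)$, and its increments have predictable bounds that are uniformly $O_P(\nu^{-1/2})$. Stop it before any increment whose bound exceeds $\nu^{-1/4}$, or which would take the total conditional variance above one. Then append conditionally independent symmetric increments of size at most $\nu^{-1/4}$, so that the total conditional variance is exactly one. Call the final value $\zeta_{n,K}$.

A martingale array with uniformly vanishing increments and total conditional variance one is asymptotically standard normal (Hall and Heyde, 1980, Corollary 3.1). So $\zeta_{n,K}\rightsquigarrow N(0,1)$. The discarded and appended parts have conditional variance $o_P(1)$ on $E_n$. They are therefore $o_P(1)$ on $E_n$, because a martingale $Q$ started at zero with total conditional variance $v$ satisfies $\pr(|Q|>x,\,v\le y)\le y/x^2$. We have shown that
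\[
|\bar Y|^2=\tr(\Pi\Sigma)-\Delta+(1-1/K)^{1/2}s_n\zeta_{n,K}+\xi+o_P(J),\qquad\ex\xi^2\le64d/K.
\]
Letting $K\to\infty$ sufficiently slowly with $n$ proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{size}]
Take any sequence of laws in $\mathcal P_0$, and let $E_n\subset\Omega_n$ be the event of rejection. By \eqref{loop}, \eqref{LZ} and Lemma \ref{key}(i), $W_n=\|\Pi\bar Y\|^2+o_P(J)$ on $\Omega_n$. On $E_n$, Lemma \ref{quantile} gives $W_n\ge\tr(\Pi\Sigma)+z_\alpha s_n-o(J)$. Since $\Delta\ge0$, Lemma \ref{key}(i) forces $\Delta=O_P(J)$ on $E_n$. Part (ii) of that lemma now yields
\[
\zeta_n\ge z_\alpha+\Delta/s_n-o_P(1)\ge z_\alpha-o_P(1)\quad\text{on }E_n.
\]
Hence $\limsup\pr(E_n)\le\alpha$. The sequence was arbitrary, so the same bound holds for the supremum over $\mathcal P_0$. The limit $\alpha$ is attained by iid uniform data, by Theorem \ref{power}(i) with $\mu=0$, whose proof does not use the present theorem.

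For the last claim, let $\alpha_n$ be the largest of the numbers $\alpha(1-1/j)$, $1\le j\le n$, at which the size over $\mathcal P_0$ is at most $\alpha$. The choice $j=1$ always qualifies, and each fixed $j$ qualifies for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
We may take the margin to be uniform. Write $C$ and $c$ for the current copula and its density. In all cases $b^{-1}\le c\le b$ for a constant $b>1$ and all large $n$. The transition operator is then a mixture, with weight $1/b$, of integration against Lebesgue measure and another doubly stochastic operator. It contracts centered functions by the factor $1-1/b$ in $L^2$ and in $L^\infty$. In particular, for vector valued $h$,
\begin{equation}\label{gap}
\ex\Big\|\sum_{t\in\T}\big(h(X_t)-\ex h(X_0)\big)\Big\|^2\le2bm\,\ex\|h(X_0)\|^2.
\end{equation}

\noindent\emph{The diagnostic.}
Pairs $e_t$ spaced a sufficiently large multiple of $\log n$ apart are within $n^{-10}$ of an iid sample in total variation. Apply Bernstein's inequality to each residue class of times. Take a union bound over windows and over rectangles with corners on a grid of mesh $1/n$, and extend to all rectangles by monotonicity. With probability tending to one, uniformly in $I$ and $B$,
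\begin{equation}\label{bern}
\big|N_I(B)-|I|C(B)\big|=O\big(\sqrt{nC(B)}\log n+\log^2n\big),
\end{equation}
where $C(B)$ is the mass of $B$. Then $nC(B)\le2N(B)+O(\log^2n)$. The left side of \eqref{cusum} is also at most $N(B)$, so it is $O(N(B)^{1/2}\log n)$. The sample quantiles are within $O(n^{-1/2}\log n)$ of the true ones, so every $n_{ij}$ is of order $n/J^2$. Ties have probability zero. Thus $\pr(\Omega_n)\to1$, and $s_n/J\to1$ in probability.

\medskip\noindent\emph{Part (i).}
Consider the nonrandom design, marked $0$, with $F^0$ uniform and $n_{ij}^0=m(p_{ij}+p_{ji})$. It is close by \eqref{bern}, and its squared weights are of order $J^2/m$. Let $\theta=\ex Y^0$. Since $C$ has equal margins, $\Pi^0\theta=\theta$. Also $\|\theta\|^2/J\to\mu$.

We first compare $Y$ with $Y^0$. Write $N_\T=(N_\T-mC)+mC$. By \eqref{bern}, the first measure satisfies a bound of the form \eqref{rectbound}. The proof of Lemma \ref{design}(a) shows that it contributes $o_P(1)$ to $\|Y-Y^0\|$. The second measure enters only through $c-c^\top=O(n^{-1/6})$, and each $B_{ij}\triangle B_{ij}^0$ has area $\lesssim n^{-1/2}/J$. Its contribution is thus $\lesssim Jn^{-1/6}+\rho\|\theta\|$. Hence $\|Y-Y^0\|=o_P(1)$.

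Next, $g_t^0=g(X_{t-1})$ and $g_t^{*0}=-\tilde g(X_t)$, where
\[
g(u)=\int_0^1f^0(u,v)c(u,v)\,\mathrm dv,\qquad\tilde g(u)=\int_0^1f^0(u,v)c(v,u)\,\mathrm dv.
\]
These vectors have at most $J$ nonzero coordinates, so $\|g-\tilde g\|^2=O(Jn^{-1/3}/m)$. Up to boundary terms of order $\nu^{-1/2}$, the difference $Y^0-\bar Y^0$ is $\frac12\sum_{t\in\T}(g-\tilde g)(X_t)$, which has mean $\theta$. By \eqref{gap} and Lemma \ref{design},
\begin{equation}\label{shift}
\|Y-\bar Y-\theta\|=o_P(1).
\end{equation}

We now show that $\Delta=o_P(J)$. Extend $w^0_{ij}$ and $n^0_{ij}$ symmetrically to $i>j$. If $u$ has label $i$, the coordinate of $g(u)$ belonging to $\{i,j\}$ is $\operatorname{sign}(j-i)\,w_{ij}^0J^{-1}$ times the average of $c(u,\cdot)$ over the $j$th interval. By uniform continuity of $c_0$, this average is $J^2(n_{ij}^0+\nu)/(2m)+o(1)$, uniformly in $u$ and $j$. The vector with coordinates $\operatorname{sign}(j-i)\,w_{ij}^0(n_{ij}^0+\nu)=\operatorname{sign}(j-i)/w_{ij}^0$, $j\ne i$, is orthogonal to every balanced vector. Hence $\sup_u\|\Pi^0g(u)\|^2=o(J/m)$, and likewise for $\tilde g$. Since $A^0$ has mean zero, \eqref{gap} gives $\ex\Delta^0=o(J)$. Switching designs as in Step 1 of the proof of Lemma \ref{key} gives $\Delta=o_P(J)$.

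Finally, $\theta^\top\Pi\bar Y=O_P(\|\theta\|)=o_P(J)$ by \eqref{linear} and Lemma \ref{design}. Combining \eqref{loop}, \eqref{shift} and Lemma \ref{key}(ii) with $E_n=\Omega_n$, we obtain
\begin{equation}\label{clt}
T_n:=\big(W_n-\tr(\Pi\Sigma)\big)/J\rightsquigarrow N(\mu,1).
\end{equation}
Lemma \ref{quantile} completes the proof of (i).

\medskip\noindent\emph{Part (ii).}
The case $\mu=0$ is trivial, so let $\mu>0$. Consider the antisymmetric functions $h$ on $[0,1]^2$ that are constant on the $J^2$ regular cells and satisfy $\int h(u,v)\,\mathrm dv=0$. They form a space of dimension $d'=d-J+1$, which we give the inner product $(h,h')=\iint hh'/c_0$. Draw $h$ uniformly from the sphere $n(h,h)=\mu J$. On this sphere $\sup|h|=O((J^3/n)^{1/2})=o(n^{-1/6})$. So $c_0+h$ is a copula density for large $n$. By continuity of $c_0$, every sequence of such densities is local to $C_0$ with strength $\mu$.

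Let $L_n$ be the likelihood ratio of the resulting mixture of chains with respect to the chain with copula $C_0$. For independent draws $h,h'$, let $\mathcal K$ be the integral operator with nonnegative kernel
\[
(c_0+h)(c_0+h')/c_0=(c_0+h+h')+hh'/c_0.
\]
Then $\ex_{C_0}L_n^2$ is the mean of $\int\mathcal K^n1$ over $h,h'$. Put $r(u)=\int(hh'/c_0)(u,v)\,\mathrm dv$, so that $\int r=(h,h')$. With $\epsilon=J^2/n$, the Cauchy--Schwarz inequality gives $\sup_u\int|hh'/c_0|\,\mathrm dv=O(\epsilon)$.

The operator $P'$ with kernel $c_0+h+h'$ is doubly stochastic, and its kernel is bounded away from zero. Hence $\psi=\sum_{j\ge0}P'^{\,j}(r-(h,h'))$ is uniformly $O(\epsilon)$, and
\[
\mathcal K(1+\psi)=1+\psi+(h,h')+O(\epsilon^2)\le\big(1+(h,h')+O(\epsilon^2)\big)(1+\psi).
\]
Since $n\epsilon^2\to0$, iteration gives $\int\mathcal K^n1\le(1+o(1))e^{n(h,h')}$ uniformly. A coordinate $\omega$ of a uniform unit vector in $\mathbf R^{d'}$ satisfies $\ex e^{x\omega}\le e^{x^2/(2d')}$. Therefore $\limsup\ex_{C_0}L_n^2\le e^{\mu^2}$.

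Let $(T,L)$ be a subsequential weak limit of $(T_n,L_n)$ under $C_0$. By \eqref{clt}, $T$ is standard normal, while $T_n\rightsquigarrow N(\mu,1)$ under the mixture. The $L_n$ are uniformly integrable, so $\ex(L\mid T)=e^{\mu T-\mu^2/2}$. This variable has second moment $e^{\mu^2}\ge\ex L^2$, which forces $L=e^{\mu T-\mu^2/2}$.

For any tests $\varphi_n$ as in (ii), and $\lambda=e^{\mu z_\alpha-\mu^2/2}$, the average power satisfies
\[
\ex_{C_0}\varphi_nL_n\le\lambda\,\ex_{C_0}\varphi_n+\ex_{C_0}(L_n-\lambda)_+\le\Phi(\mu-z_\alpha)+o(1).
\]
For each $n$, choose an $h$ at which the power is at most this average.

\medskip\noindent\emph{Part (iii).}
Choose $(u,v)$ with $C(u,v)\ne C(v,u)$. By \eqref{bern},
\[
\frac1n\sum_{i\le Ju,\ j\le Jv}\big(N_\T(B_{ij})-N_\T(B_{ji})\big)\to C(u,v)-C(v,u)
\]
in probability. Since $\sum_{i<j}(n_{ij}+\nu)\le2n$, the Cauchy--Schwarz inequality bounds $W_n/n$ away from zero with probability tending to one. On the other hand, $q_n(\alpha)=O(J^2)=o(n)$. The statement about $\alpha_n$ follows because $q_n$ is monotone in the level.
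\end{proof}

\begin{proof}[Proof of Theorem \ref{convex}]
Step 1 combines the Chebyshev expansion of Carne (1985) with a unitary operator of the kind introduced by Szegedy (2004). The recursion in Step 2 is an array of the type studied by Roesser (1975). Step 3 is a standard passage from convex order to tail bounds; see Pinelis (1998).

\medskip\noindent\emph{Step 1: a mixture of signed measures.}
Work in the complex $L^2$ space of the law of $(Z_0,Z_k,\sigma_1)$, with inner product linear in its second argument. By reversibility this law is invariant under $(x,y,s)\mapsto(y,x,-s)$. Let $R$ be the corresponding unitary involution. Let $Q$ be conditional expectation given $x$, and let $E_\pm$ be multiplication by $\one(s=\pm1)$. The operator $U=R(2Q-\mathrm{Id})$ is unitary, preserves real functions, and fixes the constant $1$.

For real $\theta$ put $D=e^{\mathrm i\theta}E_++e^{-\mathrm i\theta}E_-$ and $P_\theta=QDRQ$. The Markov property gives $\ex e^{\mathrm i\theta S}=\langle1,P_\theta^p1\rangle$. Since $(DR)^2=\mathrm{Id}$, the operator $V=DU$ has inverse $(2Q-\mathrm{Id})DR$. Hence $QVQ=P_\theta$ and $(V+V^{-1})Q=2P_\theta$. On the range of $Q$, the operators $QV^rQ$ therefore obey the recursion of the Chebyshev polynomials $\mathsf T_r$, and equal $\mathsf T_r(P_\theta)$.

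For a nonempty word $w=w_1\cdots w_r$ in the letters $\pm$, let
\[
v(w)=E_{w_1}UE_{w_2}U\cdots UE_{w_r}1,\qquad\pi(w)=\langle1,v(w)\rangle.
\]
Because $U1=U^*1=1$, summing $\pi$ over the first or the last letter of a word gives $\pi$ of the shortened word. Also $\pi(+)=\pi(-)=1/2$. Thus $\pi$ defines a real signed measure $\pi_r$ of total mass one on words of length $r$, under which the sum of the letters has mean zero. Let $\pi_0$ be the unit mass at the empty word.

Expanding $V^r$ shows that the sum of the letters has Fourier transform $\langle1,\mathsf T_r(P_\theta)1\rangle$ under $\pi_r$. The identity $\cos^p\vartheta=\ex\cos(S^\tau\vartheta)$ says that $x^p=\ex\,\mathsf T_{|S^\tau|}(x)$. Consequently
\begin{equation}\label{mixture}
\ex\,\phi(S)=\sum_r\pr(|S^\tau|=r)\int\phi(w_1+\dots+w_r)\,\mathrm d\pi_r.
\end{equation}

\noindent\emph{Step 2: an inequality for $\pi_r$.}
Let $N_+$ count the plus signs in a word. We claim that
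\begin{equation}\label{hinge}
\int(N_+-b)_+\,\mathrm d\pi_r\le(r-b)/2,\qquad b=1,\dots,r-1.
\end{equation}
Put $q=r-b$, and consider only words that end in a plus. Let $x_{ij}$ be the sum of $v(w)$ over those that begin with a plus, have exactly $i+1$ pluses, and have at most $j-1$ minuses. Let $y_{ij}$ be the sum over those that begin with a minus, have exactly $i$ pluses, and have at most $j$ minuses. Then $x_{0j}=E_+1$ and $y_{i0}=0$. Removing the first letter shows that
\[
x_{ij}+y_{ij}=U(x_{i-1,j}+y_{i,j-1}),\qquad1\le i\le b,\quad1\le j\le q.
\]
The $x$'s lie in the range of $E_+$ and the $y$'s in the range of $E_-$, so
\[
\|x_{ij}\|^2+\|y_{ij}\|^2=\|x_{i-1,j}\|^2+\|y_{i,j-1}\|^2.
\]
Summing over $i$ and $j$ gives $\sum_{j=1}^q\|x_{bj}\|^2\le q\|E_+1\|^2=q/2$.

Now $(N_+-b)_+$ is the number of contiguous subwords that begin and end with a plus and contain exactly $b+1$ pluses. Such a subword $w$ with $l<q$ minuses can occupy $q-l$ positions, and each position contributes $\pi(w)$. The term $v(w)$ also occurs in exactly $q-l$ of the sums $x_{b1},\dots,x_{bq}$. So the left side of \eqref{hinge} is $\sum_{j=1}^q\langle E_+1,x_{bj}\rangle$. By the Cauchy--Schwarz inequality this is at most $q/2$, as claimed.

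A convex function of $N_+\in\{0,\dots,r\}$ is an affine function plus a nonnegative combination of the functions $(N_+-b)_+$. The law with mass $1/2$ at each of $0$ and $r$ has the same mass and mean as $N_+$ under $\pi_r$, and gives equality in \eqref{hinge}. The integral in \eqref{mixture} is therefore at most $(\phi(r)+\phi(-r))/2$. This proves that $\ex\phi(S)\le\ex\phi(S^\tau)$.

\medskip\noindent\emph{Step 3: tails.}
The function $G(x)=\pr(S^\tau\ge x)$ is log-concave on the lattice $p+2\mathbf Z$. The case $x=-p$ is trivial, so fix a support point $x>-p$, and let $\lambda=\frac12\log(G(x-2)/G(x))>0$. Log-concavity gives $G(y)\le G(x)e^{-\lambda(y-x)}$ at lattice points $y$. The bound extends to real $y$ by rounding up to the lattice. With $t=x-1/\lambda$,
\[
\pr(S\ge x)\le\lambda\,\ex(S-t)_+\le\lambda\,\ex(S^\tau-t)_+=\lambda\int_t^\infty G(y)\,\mathrm dy\le e\,G(x).\qedhere
\]
\end{proof}

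\begin{proof}[Proof of Theorem \ref{nosimilar}]
First suppose that the density $c$ of $C$ is constant on the dyadic squares of some generation $j_0$. Write $c=s+a$, with $s$ symmetric and $a$ antisymmetric, so that $|a|\le s$. Let $r_j(u)=\pm1$ according to the $j$th binary digit of $u$. For $j>j_0$ and real $\gamma,\lambda$ with $|\gamma|+2|\lambda|\le1$, define
\[
c_j(u,v)=s(u,v)\big(1+\gamma r_j(u)r_j(v)\big)+\lambda a(u,v)\big(r_j(u)-r_j(v)\big).
\]
This function is symmetric and nonnegative, and integrates to one in each variable. By hypothesis,
\[
\int\varphi(u_0,\dots,u_n)\prod_{t=1}^nc_j(u_{t-1},u_t)\,\mathrm du=\alpha.
\]

Expand the product using $r_j^2=1$, and let $j\to\infty$. For a nonempty set $I$ of times, the functions $\prod_{t\in I}r_j(u_t)$, $j\ge1$, are orthonormal. Their integrals against a fixed bounded function therefore tend to zero. The limit is thus obtained by replacing the $r_j(u_t)$ with independent fair signs and averaging over those signs. This gives
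\[
\int\varphi(u)\left[\prod_{t=1}^n\begin{pmatrix}s&-\lambda a\\\lambda a&\gamma s\end{pmatrix}(u_{t-1},u_t)\right]_{11}\mathrm du=\alpha.
\]

The left side is a polynomial in $(\gamma,\lambda)$, so the identity holds for all complex values. Take $\gamma=1$ and $\lambda=\mathrm i$. The matrix becomes $s\,\mathrm{Id}+aO$, where $O^2=\mathrm{Id}$ and $O_{11}=0$. Diagonalizing $O$ shows that the bracketed entry is $\frac12\prod_t(s+a)+\frac12\prod_t(s-a)$. Hence $\ex_C\varphi+\ex_{C^\top}\varphi=2\alpha$.

For a general copula density, the averages over dyadic squares are copula densities converging to it in $L^1$. The densities of $(X_0,\dots,X_n)$ under two copulas are at most $n$ times as far apart in $L^1$ as the copula densities. So the identity passes to the limit.
\end{proof}

\end{document}
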